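# Capacity Region Continuity Between Compound and Arbitrarily Varying Channels: Sharp Thresholds in Holding Time and Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of the *broadcast channel with confidential messages* (BCC) is continuous in the uncertainty set if the state is constant. It can be discontinuous if the state varies arbitrarily. We locate the transition for finite alphabets, stochastic encoders, average error, strong secrecy, and states that do not depend on the messages or inputs. If state changes are at least *three* channel uses apart, at times unknown to all users, then the region is continuous. Moreover, it does not grow when each sender shares its own random seed with all receivers. The same is true if the states are mixed with weights of any bandwidth below the Nyquist frequency. These results hold for every single-hop network in which each message has one sender, and both thresholds are sharp. With holding time two, the capacity can jump by a fixed fraction of the logarithm of the input alphabet size. Jumps also occur if the state is constant on arbitrarily long blocks, except for one symbol per block.

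## I. Introduction

The wiretap channel [1] and the BCC [2] describe secure communication over a known channel. Two classical models replace this channel by an uncertainty set. In a *compound channel*, one unknown member of the set governs the entire codeword. In an *arbitrarily varying channel* (AVC), every symbol may meet a different member.

The two models react differently to errors in the uncertainty set. In [4], the secrecy capacity was shown to be continuous for compound wiretap channels and discontinuous for arbitrarily varying ones. In [5], Grigorescu, Boche, Schaefer and Poor obtained this contrast for the BCC capacity region, using the multi-letter formula of [3].

The jumps are caused by *symmetrizability* [8], [9]: the state sequence imitates a codeword, and the receiver cannot tell it from the transmitted one. Common randomness defeats this attack. The resulting secrecy capacity is continuous [10], and the discontinuity points without common randomness are described in [11].

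A physical channel is rarely constant, but it need not change with every symbol either. To use the above results, one must know how much time variation continuity can tolerate. The closest earlier work is [12], where the state is constant on known blocks and the maximal error capacity of one link is bounded using repetition and invertibility of channel matrices. In [13], the types of the state sequence in sliding windows are constrained.

We answer the question for two measures of time variation, under the assumptions listed in the abstract. Continuity holds whenever each state is held for three channel uses, and whenever the bandwidth of the variation is below the Nyquist frequency (Theorem 1 and Corollary 1). The number three does not depend on the alphabets, the number of states or the channel matrices. The result covers broadcast, multiple-access and interference channels with confidential messages. We then show that holding time two is not sufficient, and that a state which changes rarely can still cause a jump (Theorem 2).

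The proof has two parts. The first is a test, of length five in the holding time case, whose outcome the sender can influence but the state cannot imitate. It counts collisions of output symbols, as in distribution testing [14]. The second converts any code for one model into a code for a nearby model. It combines elimination of correlation [7], list decoding with a check value [15], and privacy amplification [16]. Unlike the proofs in [4], [5], [10], it needs no capacity formula.

Section II defines the models and codes. Section III proves continuity, Section IV gives the counterexamples, and Section V discusses the results.

*Notation:* Logarithms are to the base 2, $H_2$ is the binary entropy, and $t^+=\max\{t,0\}$. The set of distributions on $\mathcal A$ is $\mathcal P(\mathcal A)$, $\|\cdot\|$ is the $\ell_1$ norm, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. The row $V(\cdot|x)$ of a channel is written $V(x)$.

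## II. Networks with Time-Varying Channel Uncertainty

There are $K$ senders with input alphabet $\mathcal X=\{0,\dots,a-1\}$ and $L$ receivers with output alphabet $\mathcal Y$ of size $q$, where $a,q\ge2$. Unequal alphabets are covered by duplicating inputs and adding unused outputs. A *channel* is a map $W:\mathcal X^K\to\mathcal P(\mathcal Y)$.

There are $J$ independent uniform messages, and message $j$ is known only to sender $k(j)$. Receiver $l$ must decode the messages in a set $\mathcal D_l$ and must learn nothing about those in a disjoint set $\mathcal E_l$. Every message belongs to some $\mathcal D_l$. The BCC has one sender, messages $0$ and $1$, and $\mathcal D_1=\{0,1\}$, $\mathcal D_2=\{0\}$, $\mathcal E_2=\{1\}$. A *single link* has $K=L=J=1$.

### A. Channel Models

**Definition 1.** A *model* $\mathfrak A$ specifies, for every receiver $l$ and length $n$, a nonempty set $\mathfrak A_{l,n}$ of *admissible* channel sequences $(W_1,\dots,W_n)$. Under such a sequence the output of receiver $l$ has law $\prod_tW_t(y_t|x_t)$.

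The sequence is unknown to all users. It does not depend on the messages or on any randomness in the code.

An *uncertainty set* is a family $\mathfrak W=\{(W_s^1,\dots,W_s^L):s\in\mathcal S\}$ with $\mathcal S$ finite. A *rule* $\mathsf R$ for the time variation turns it into a model $\mathsf R(\mathfrak W)$. We consider two kinds of rules.

A *switching rule* lists, for each $n$, at least one subset of $\{1,\dots,n-1\}$. The sequence $(W^l_{s_t})_t$ is admissible if $\{t:s_t\ne s_{t+1}\}$ is contained in a listed set. The rule has *holding time* $T$ if distinct elements of a listed set always differ by at least $T$. The rule $\mathsf H_T$ lists all such sets, and the block rule $\mathsf B_T$ lists only the set of multiples of $T$. Thus $\mathsf H_1$ gives the arbitrarily varying model. Listing only the empty set gives the compound model.

A bounded sequence $(v_t)_{t\in\mathbb Z}$ has *bandwidth* $f\in[0,\frac12]$ if $\sum_th_tv_t=0$ for every $h\in\ell_1(\mathbb Z)$ whose transform $\sum_th_te^{-2\pi i\theta t}$ vanishes on a neighborhood of $[-f,f]$. The *band rule* $\mathsf F_f$ admits the sequences $W_t=\sum_sp_t(s)W_s^l$, where $p_t\in\mathcal P(\mathcal S)$ for $t\in\mathbb Z$ and each $t\mapsto p_t(s)$ has bandwidth $f$.

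**Definition 2.** A model is *slow* if it has the following two properties.

1. If a channel occurs in an admissible sequence for receiver $l$, then its constant repetitions of all lengths are admissible for receiver $l$.
2. Either the times $t$ with $W_t\ne W_{t+1}$ are at least three apart in every admissible sequence, or there is an $f<\frac12$ such that every admissible sequence extends to a two-sided sequence of channels whose entries have bandwidth $f$.

Switching rules with holding time three and band rules with $f<\frac12$ produce slow models.

### B. Codes

**Definition 3.** A *code with common randomness* has finitely valued *seeds* $\Theta=(\Theta_1,\dots,\Theta_K)$, independent of each other and of the messages. Sender $k$ maps its messages and $\Theta_k$ to $\mathcal X^n$ by a stochastic encoder. Receiver $l$ estimates $M_{\mathcal D_l}$ from its output $Y^n$ and $\Theta$. Its *leakage* is $I(M_{\mathcal E_l};Y^n|\Theta)$. The code is *unassisted* if the seeds are constant.

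**Definition 4.** A vector $R\in\mathbb R_+^J$ is *achievable* if there are codes whose message sets satisfy $\liminf_n\frac1n\log|\mathcal M_j|\ge R_j$ and whose average errors and leakages tend to zero, uniformly over the admissible sequences. The closure of the set of achievable vectors is denoted by $\mathcal C(\mathfrak A)$ for unassisted codes and by $\mathcal C_{\rm ran}(\mathfrak A)$ for codes with common randomness.

For the compound BCC, $\mathcal C$ is the capacity region studied in [5]. Error is affine and leakage is convex in the channel. Hence $\mathsf F_{1/2}$, which admits all sequences of mixtures, has the same regions as $\mathsf H_1$.

### C. Capacity Results

For a single link under $\mathsf H_1$, the capacity with common randomness is [6]
$$
\max_P\min_{p}I\Big(P,\sum_sp(s)W_s\Big)=\min_{p}\max_PI\Big(P,\sum_sp(s)W_s\Big),\tag{1}
$$
where $P\in\mathcal P(\mathcal X)$ and $p\in\mathcal P(\mathcal S)$. We also need the usual symmetrization argument.

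**Lemma 1** (cf. [8], [9]). *Consider a single link. Suppose that for every $n$ and $x'\in\mathcal X^n$ there is a random admissible sequence such that the resulting output law $P(y|x,x')$ under input $x$ is symmetric in $x$ and $x'$. Then the unassisted capacity is zero.*

*Proof:* Let $x$ and $x'$ be independent encodings of independent messages $M$ and $M'$. By symmetry, the decoder outputs $M$ and $M'$ with equal probability. This probability is at most $\frac12(1+|\mathcal M|^{-1})$. ∎

## III. Continuity of the Capacity Region

We first introduce the distances. We then show how a sender can convey a few bits in a slow model, and we use these bits to carry the seeds.

### A. Distances between Models and Regions

As in [5], let $d(W,\widetilde W)=\max_x\|W(x)-\widetilde W(x)\|$. The distance $D(\mathfrak W_1,\mathfrak W_2)$ is the largest, over the receivers, of the Hausdorff distances between the two sets of channels to that receiver. The Hausdorff distance between rate regions in the $\ell_1$ norm is $D_R$.

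**Definition 5.** Two channel sequences are *$\epsilon$-close* if $d(W_t,\widetilde W_t)\le\epsilon$ for all $t$. Two models are *$\epsilon$-close* if, for every $l$ and $n$, each admissible sequence of either model is $\epsilon$-close to one of the other.

If $D(\mathfrak W_1,\mathfrak W_2)\le\epsilon$, then $\mathsf R(\mathfrak W_1)$ and $\mathsf R(\mathfrak W_2)$ are $\epsilon$-close for every rule above. To see this, fix $l$ and map each state to a nearest state of the other set. This creates no new switching times, and adding the weights of merged states preserves their bandwidth.

### B. A Test that the State Cannot Imitate

For $V,V':\mathcal X\to\mathcal P(\mathcal Y)$, let $\bar V=\frac1a\sum_xV(x)$ and
$$
G(V,V')=\frac1a\sum_x\langle V(x)-\bar V,\;V'(x)-\bar V'\rangle .
$$
This form is bilinear, and $|G|\le1$ on channels. Moreover $G(V,V)\ge0$, with equality exactly when all rows of $V$ agree.

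Fix a sender $k$. For $c\in\mathcal X^{K-1}$, let $W^c$ be the channel from sender $k$ when the other senders use the letters $c$.

**Lemma 2.** *Let $\mathfrak A$ be slow and $\rho>0$. There are a length $w$, a position $\tau$ and a function $\varphi:\mathcal X^w\times\mathcal Y^w\to\mathbb R$ with the following properties. Take any $w$ consecutive channels $W_i$ of an admissible sequence, any $k$ and any $c$. Let $Y^w$ be the output of the channels $V_i=W_i^c$.*

1. *If the input is $(0,\dots,0)$, then $|\mathbb E\varphi(x^w,Y^w)|\le\rho$ for every $x^w$.*
2. *If the input $X^w$ is uniform, then $|\mathbb E\varphi(X^w,Y^w)-G(V_\tau,V_\tau)|\le\rho$.*

*In the holding time case one may take $w=5$ and $\rho=0$.*

*Proof:* Put $\kappa_{ij}=a\mathbf 1\{x_i=x_j\}-1$ and $\chi_{ij}=\mathbf 1\{y_i=y_j\}$. Under the zero input,
$$
\mathbb E\chi_{ij}=\langle V_i(0),V_j(0)\rangle\qquad(i\ne j).\tag{2}
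$$
Under the uniform input, for $i\ne j$ and $i'\ne j'$,
$$
\mathbb E[\kappa_{ij}\chi_{i'j'}]=\begin{cases}G(V_i,V_j)&\text{if }\{i',j'\}=\{i,j\},\\0&\text{otherwise.}\end{cases}\tag{3}
$$
In the first case the mean is $\frac1a\sum_x\langle V_i(x),V_j(x)\rangle-\langle\bar V_i,\bar V_j\rangle$. In the second, one of $i,j$ lies outside $\{i',j'\}$, and $\kappa_{ij}$ averages to zero over that input letter.

*1) Holding time three:* Define
$$
A=\chi_{13}-\chi_{14}-\chi_{23}+\chi_{24},\qquad A'=\chi_{24}-\chi_{25}-\chi_{34}+\chi_{35},
$$
$$
\varphi=-(\kappa_{23}+\kappa_{24})A-\kappa_{34}A'.\tag{4}
$$
Under the zero input, (2) gives
$$
\mathbb EA=\langle V_1(0)-V_2(0),\;V_3(0)-V_4(0)\rangle .
$$
This vanishes because changes at times 1 and 3 cannot both occur. Likewise $\mathbb EA'=0$, which proves the first claim.

Under the uniform input, (3) gives
$$
\begin{aligned}
\mathbb E\varphi&=G(V_2,V_3)-G(V_2,V_4)+G(V_3,V_4)\\
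&=G(V_3,V_3)+G(V_2-V_3,\;V_3-V_4).
\end{aligned}
$$
One of the two differences is zero. This proves the second claim with $\tau=3$.

*2) Bandwidth $f<\frac12$:* Take a smooth even probability density on $\mathbb R/\mathbb Z$ whose support is disjoint from $[-f,f]$. Its Fourier coefficients $\psi_t$ are real, even and absolutely summable, with $\psi_0=1$ and $|\psi_j|<1$ for $j\ne0$. For $j\ne0$ put
$$
h^{(j)}_t=\frac{\psi_t-\psi_j\psi_{t-j}}{1-\psi_j^2}.
$$
Then $h_0^{(j)}=1$ and $h_j^{(j)}=0$.

Index the window by $-v,\dots,v$, take $\tau=0$, and extend the channels to all of $\mathbb Z$. The bandwidth condition gives $\sum_t\psi_tV_t=0$ and $\sum_th^{(j)}_tV_t=0$. For $u\le v$ define
$$
\varphi=-\sum_{0<|j|\le u}\psi_j\kappa_{0j}\sum_{|t|\le v,\;t\ne j}h_t^{(j)}\chi_{tj}.
$$
By (3), its mean under the uniform input is $-\sum_{0<|j|\le u}\psi_jG(V_0,V_j)$. This is within $\sum_{|j|>u}|\psi_j|$ of $G(V_0,V_0)$. By (2), its mean under the zero input has absolute value at most
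$$
a\sum_{0<|j|\le u}|\psi_j|\sum_{|t|>v}|h_t^{(j)}|.
$$
Choose first $u$ and then $v$ so that both bounds are at most $\rho$. ∎

The first property holds for each fixed word $x^w$. A state sequence chosen to imitate a particular word therefore gains nothing in this test.

We measure the link from sender $k$ to receiver $l$ by
$$
\Delta_{kl}=\inf_W\;a^{1-K}\sum_cG(W^c,W^c),
$$
where $W$ ranges over the channels that occur for receiver $l$.

**Lemma 3.** *Let $\mathfrak A$ be slow.*

1. *If $R\in\mathcal C_{\rm ran}(\mathfrak A)$, $j\in\mathcal D_l$ and $R_j>0$, then $\Delta_{k(j)l}>0$.*
2. *There is an $\eta\in(0,1)$ such that each sender $k$ can convey one bit to all receivers $l$ with $\Delta_{kl}>0$, unassisted, in $O(\sqrt n)$ channel uses and with error $O(n^{-1/2})$. This holds uniformly over all channel sequences that are $\eta$-close to a segment of an admissible sequence.*

*Proof:* 1) Let $W$ occur for receiver $l$, and consider its constant repetition. Reveal to the receiver the inputs of all senders other than $k(j)$. Given $\Theta$, these are independent of $M_j$. By Fano's inequality, $R_j$ is at most the largest Shannon capacity of a channel $W^c$. If $\Delta_{k(j)l}=0$, we can choose $W$ so that the rows of each $W^c$ are arbitrarily close to each other. Hence $R_j=0$.

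2) Let $\Delta$ be the smallest positive $\Delta_{kl}$. If there is none, the claim is empty. Apply Lemma 2 with $\rho=\Delta/8$, and put
$$
\Phi=\max\{1,\max|\varphi|\},\qquad\eta=\frac{\Delta}{8w\Phi}.
$$
Passing to an $\eta$-close sequence changes the mean of $\varphi$ in a window by at most $w\eta\Phi=\Delta/8$.

Choose $m=2^\mu\in[\sqrt n,2\sqrt n)$. We use $m$ windows of length $w$, indexed by the subsets $I$ of $\{1,\dots,\mu\}$. Each tuple $u=(u_0,\dots,u_\mu)$ of elements of $\mathbb Z_a^w$ defines a pattern
$$
x_I(u)=u_0+\sum_{i\in I}u_i .
$$
There are $a^{w(\mu+1)}$ tuples, a number polynomial in $m$. If $u$ is uniform, the words $x_I(u)$ are uniform and pairwise independent.

In each window, every sender other than $k$ privately draws a fresh uniform letter and repeats it $w$ times. To convey 0, sender $k$ transmits zeros. To convey 1, it draws $u$ uniformly and transmits the corresponding pattern. A receiver decides for 1 if some $u$ satisfies
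$$
\sum_I\varphi(x_I(u),Y_I)\ge m\Delta/2 .
$$

Suppose 0 is sent. For each fixed $u$ the summands are independent with means at most $\Delta/4$. By Hoeffding's inequality, the error is at most
$$
a^{w(\mu+1)}\exp\big(-m\Delta^2/(32\Phi^2)\big).
$$

Suppose 1 is sent and $\Delta_{kl}>0$. For the transmitted $u$ the summands are pairwise independent with means at least $3\Delta/4$. By Chebyshev's inequality, the error is at most $16\Phi^2/(m\Delta^2)$. ∎

### C. Continuity for Slow Models

Define
$$
g(\epsilon)=H_2(\epsilon/2)+\frac\epsilon2\log q,\qquad\delta(\epsilon)=J(J+1)\,g(\epsilon).
$$
The next lemma does not require slowness.

**Lemma 4.** *Let $\mathfrak A$ and $\mathfrak B$ be $\epsilon$-close, with $0\le\epsilon<1$. Let $R$ be achievable for $\mathfrak A$ with common randomness, and put $R_j'=(R_j-(J+1)g(\epsilon))^+$. Then $R'$ is achievable for $\mathfrak B$ with common randomness, by codes with the following properties for large $n$.*

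1. *Every seed consists of $\lceil5\log n\rceil$ uniform bits.*
2. *The decoders ignore the first $\nu=\lceil n^{2/3}\rceil$ outputs.*
3. *Decoder $l$ uses $\Theta_k$ only if $k=k(j)$ for some $j\in\mathcal D_l$ with $R_j'>0$.*

*Proof:* See the Appendix. ∎

**Theorem 1.** *Let $\mathfrak A$ be a slow model. Then*
$$
\mathcal C(\mathfrak A)=\mathcal C_{\rm ran}(\mathfrak A).\tag{5}
$$
*If $\mathfrak B$ is slow and $\epsilon$-close to $\mathfrak A$, with $\epsilon<1$, then*
$$
D_R(\mathcal C(\mathfrak A),\mathcal C(\mathfrak B))\le\delta(\epsilon).\tag{6}
$$
*Furthermore, there is an $\eta>0$, depending on $\mathfrak A$, such that for $\epsilon\le\eta$ the bound (6) holds for every $\epsilon$-close model $\mathfrak B$, slow or not.*

*Proof:* Take $\eta$ from Lemma 3, and let $\mathfrak B$ be $\epsilon$-close to $\mathfrak A$ with $\epsilon\le\eta$. Let $R$ be achievable for $\mathfrak A$ with common randomness. We show that the vector $R'$ of Lemma 4 is achievable for $\mathfrak B$ by unassisted codes.

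Start from the code of Lemma 4, and let every sender draw its seed privately. In the first $\nu$ channel uses, the senders take turns conveying their seeds by Lemma 3. This needs $O(\sqrt n\log n)\le\nu$ uses, and the unused positions are filled with zeros. Afterwards they transmit symbols $\nu+1,\dots,n$ of their codewords.

If decoder $l$ needs $\Theta_k$, then $\Delta_{kl}>0$ by the first part of Lemma 3. So all required seeds are recovered, except with probability $O(n^{-1/2}\log n)$, and the error tends to zero.

Given $\Theta$, the first $\nu$ outputs are independent of the messages and the remaining outputs. As $\Theta$ is independent of the messages, the new leakage is at most $I(M_{\mathcal E_l};Y_{\nu+1}^n|\Theta)$. This is bounded by the leakage of the code of Lemma 4. Thus $R'\in\mathcal C(\mathfrak B)$.

Taking $\mathfrak B=\mathfrak A$ and $\epsilon=0$ proves (5).

Since $\|R-R'\|\le\delta(\epsilon)$, Lemma 4 applied in both directions gives
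$$
D_R(\mathcal C_{\rm ran}(\mathfrak A),\mathcal C_{\rm ran}(\mathfrak B))\le\delta(\epsilon)\tag{7}
$$
for any two $\epsilon$-close models with $\epsilon<1$. If both are slow, (5) turns (7) into (6).

Finally, let $\mathfrak B$ be arbitrary and $\epsilon\le\eta$. The construction above puts every point of $\mathcal C(\mathfrak A)$ within $\delta(\epsilon)$ of $\mathcal C(\mathfrak B)$. The other direction follows from $\mathcal C(\mathfrak B)\subseteq\mathcal C_{\rm ran}(\mathfrak B)$, (7) and (5). ∎

**Corollary 1.** *Let $\mathsf R$ be a switching rule with holding time three, or a band rule with $f<\frac12$. If $D(\mathfrak W_1,\mathfrak W_2)\le\epsilon<1$, then*
$$
D_R\big(\mathcal C(\mathsf R(\mathfrak W_1)),\;\mathcal C(\mathsf R(\mathfrak W_2))\big)\le\delta(\epsilon).
$$

*Proof:* Both models are slow, and they are $\epsilon$-close. ∎

*Remark 1.* For the BCC without switching, this is the continuity theorem of [5] with a different modulus. The last part of Theorem 1 shows that the state need not be held exactly. A sufficiently small perturbation may change with every symbol.

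**Corollary 2.** *For a single link with uncertainty set $\{W_s\}$, the unassisted capacity has the following properties.*

1. *Under $\mathsf F_f$ with $f<\frac12$, it equals (1), even if $\{W_s\}$ is symmetrizable.*
2. *Under $\mathsf B_T$ with $T\ge3$, it equals $\frac1T\max_{P\in\mathcal P(\mathcal X^T)}\min_pI\big(P,\sum_sp(s)W_s^{\otimes T}\big)$.*
3. *Under any switching rule with holding time three, it is zero exactly when some $W_s$ has all rows equal.*

*Proof:* By (5) we may use common randomness.

1) Codes for $\mathsf H_1$ also work for mixed states, and the constant mixtures give the converse.

2) Apply (1) to blocks of $T$ symbols.

3) A state whose rows are all equal can be held throughout, which gives capacity zero. If there is no such state, then $\Delta_{11}>0$. Use independent uniform codewords, and sum (4) over disjoint windows. For the transmitted codeword, the terms are independent with means at least $\Delta_{11}$. For any other codeword, they are independent with mean zero given the output. Hoeffding's inequality and a union bound over the codewords give a positive rate. ∎

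## IV. Discontinuity Beyond the Thresholds

The region is discontinuous under $\mathsf H_1$ by [4], [5], and hence under $\mathsf F_{1/2}$. So the bandwidth condition is sharp. We now treat holding time two.

We also consider a rule $\mathsf G_T$ in which changes are rare. Time is divided into blocks of length $T$, and in each block all states but at most one are equal. A final incomplete block is the beginning of such a block.

**Lemma 5.** *Let $\mathsf R$ be $\mathsf H_2$, $\mathsf B_2$ or $\mathsf G_T$. Suppose that under $\mathsf R$ a single link $\{W_s\}$ has unassisted capacity zero and capacity $C>0$ with common randomness. Then there are BCC uncertainty sets $\mathfrak W_\lambda$, on fixed alphabets and with the same inputs and states as the link, such that $D(\mathfrak W_\lambda,\mathfrak W_0)\le2\lambda$ and*
$$
\liminf_{\lambda\downarrow0}D_R\big(\mathcal C(\mathsf R(\mathfrak W_\lambda)),\;\mathcal C(\mathsf R(\mathfrak W_0))\big)\ge C.\tag{8}
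$$

*Proof:* Give receiver 2 a constant output. Fix input letters $x_0\ne x_1$. Receiver 1 observes $W_s$, except that under input $x_0$ its output is replaced by a new symbol $*$ with probability $\lambda$. The models for $\lambda$ and $0$ are $2\lambda$-close.

For $\lambda=0$ the unassisted region is $\{(0,0)\}$, while $(0,R)$ is achievable with common randomness for every $R<C$. For $0<\lambda<\frac12$, apply Lemma 4. A seed bit can be conveyed by repeating $x_0$ or $x_1$ for $\lceil\sqrt n\rceil$ uses, with the receiver looking for $*$. As in the proof of Theorem 1, the pair $(0,(R-3g(2\lambda))^+)$ is then achievable by unassisted codes. Let $\lambda\downarrow0$ and $R\uparrow C$. ∎

**Theorem 2.** *Under each of the following rules, the unassisted BCC capacity region is a discontinuous function of the uncertainty set for suitable finite alphabets.*

1. *The rules $\mathsf H_2$ and $\mathsf B_2$. For every integer $b\ge18$ there is an example with $|\mathcal X|=2^b$ in which the left side of (8) is at least $b/17-1$.*
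2. *The rule $\mathsf G_T$, for every $T\ge5$. Here binary inputs suffice.*

*Proof:* We construct links to which Lemma 5 applies.

*1) Holding time two:* Let the input and output alphabets be $\mathbb F_2^b$. A state is a triple $(u,u',v)$ of vectors in $\mathbb F_2^b$. At each use, the channel draws independent uniform bits $e,r$ and outputs
$$
y=\begin{cases}x+u+rv&\text{if }e=1,\\u'+rv&\text{if }e=0.\end{cases}
$$

Given $x'$, choose the state independently on each block of two symbols. Take $u,u'$ independent and uniform, and put $v=x_1'+x_2'$. If $e_1\ne e_2$, the two outputs are independent and uniform. If $e_1=e_2=e$, then $y_1$ is uniform and independent of
$$
y_1+y_2=e(x_1+x_2)+(r_1+r_2)(x_1'+x_2').
$$
Here $e$ and $r_1+r_2$ are independent uniform bits, so the output law is symmetric in $x$ and $x'$. On a leftover symbol, uniform $u,u'$ give a uniform output. By Lemma 1, the unassisted capacity is zero under both rules.

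With common randomness, use independent uniform codewords. For each codeword, count the indices $t$ with
$$
x_t+y_t=x_{t+1}+y_{t+1}.
$$
Decode to the unique codeword whose count is at least $n/17$.

Under either rule, at least $n/2-1$ indices have $s_t=s_{t+1}$. For the transmitted codeword, each of them is counted with probability at least $1/8$, since $e_t=e_{t+1}=1$ and $r_t=r_{t+1}$ suffice. Indicators at distance two or more are independent, so the count has variance $O(n)$. It therefore exceeds $n/17$ with probability tending to one.

For any other codeword, the indicators are independent with mean $2^{-b}$. It reaches the threshold with probability at most $2^{n-bn/17}$. Hence all rates below $b/17-1$ are achievable.

*2) One exceptional symbol per block:* Choose distinct numbers $\gamma_1,\dots,\gamma_{T-1}$ so close to 1 that
$$
Q(z)=\int_0^z\prod_{i=1}^{T-1}(\gamma_i-t)\,dt
$$
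is positive at every $\gamma_i$. This is possible because these values tend to $1/T$ as all $\gamma_i\to1$. Note that $Q$ has degree $T$, $Q(0)=0$ and $Q'(\gamma_i)=0$.

There are real numbers $\alpha_i$ such that every polynomial $p$ of degree less than $T$ satisfies
$$
p(0)=\frac1{T-1}\sum_i\big(p(\gamma_i)+\alpha_ip'(\gamma_i)\big).\tag{9}
$$
Indeed, $p(0)-\frac1{T-1}\sum_ip(\gamma_i)$ is a linear functional of $p'$, and $p'$ is determined by its values at the $\gamma_i$.

Fix $Z>\max_i|\gamma_i+T\alpha_i|$, a set $\mathcal B$ of $T+1$ points in $[-\frac12,\frac12]$, and a small $\theta>0$. The states are the triples $(\beta,z,\zeta)$ with $\beta\in\mathcal B$ and
$$
(z,\zeta)\in\{(\gamma_i,0):i<T\}\;\cup\;\big(\{\pm Z\}\times\{\pm1\}\big).
$$
The input is $x\in\{\pm1\}$. The output is a pair $(y,y')$ of independent signs with means $\beta+\theta zx$ and $\zeta x$. For $A\subseteq\{1,\dots,T\}$ we write $z_A=\prod_{t\in A}z_t$, and similarly for other vectors.

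We first symmetrize one block. Draw $i$ and a position $\tau$ independently and uniformly. Put $(z_t,\zeta_t)=(\gamma_i,0)$ for $t\ne\tau$. Let $z_\tau\in\{\pm Z\}$ have mean $\gamma_i+T\alpha_i$, and let $\zeta_\tau$ be an independent uniform sign. For $|A|=j\ge1$,
$$
\mathbb Ez_A=\frac1{T-1}\sum_i\big(\gamma_i^j+\alpha_ij\gamma_i^{j-1}\big).
$$
By (9), this is zero for $j<T$. Denote its value for $j=T$ by $c$.

By Vandermonde's theorem, there is a signed measure $\mu$ on $\mathcal B$ whose moments of orders $0,\dots,T-1$ vanish and whose moment of order $T$ is one. Given $x'$, draw one $\beta$ for the whole block, independently of $z$ and $\zeta$, from
$$
\operatorname{Unif}(\mathcal B)+c\,\theta^T\Big(\prod_tx_t'\Big)\mu .
$$
We fix $\theta$ so small that this is a probability distribution and all output means lie in $[-1,1]$.

The vector $y'$ is now uniform and independent of $y$. If $m_j$ denotes the $j$th moment of $\operatorname{Unif}(\mathcal B)$, expanding $\prod_{t\in A}(\beta+\theta z_tx_t)$ gives
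$$
\mathbb Ey_A=m_{|A|}+\mathbf 1\{|A|=T\}\,c\,\theta^T\Big(\prod_tx_t+\prod_tx_t'\Big).
$$
These moments determine the law of $y$, and they are symmetric in $x$ and $x'$. Use this construction independently in all blocks, padding and truncating an incomplete one. By Lemma 1, the unassisted capacity is zero.

Now suppose that the capacity with common randomness is also zero. By (1), applied to blocks, some distribution on admissible state blocks makes the output independent of the input. The coefficients of $x_A$ in $\mathbb Ey_A$ and $\mathbb Ey'_A$ must then vanish, so
$$
\mathbb Ez_A=\mathbb E\zeta_A=0\qquad\text{for all }A\ne\emptyset.\tag{10}
$$

Call the state that occurs at least $T-1$ times in a block its background. The quantity
$$
\sum_{s\ne t}\zeta_s\zeta_t=\Big(\sum_t\zeta_t\Big)^2-\sum_t\zeta_t^2
$$
is zero if the background has $\zeta=0$. Otherwise it is at least $(T-2)^2-T>0$. By (10), the background therefore has $\zeta=0$ almost surely, and its $z$-value $\gamma$ is one of the $\gamma_i$.

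Let $z^*$ be the $z$-value at the exceptional position, with $z^*=\gamma$ if there is none. Averaging (10) over the sets of size $j$ gives
$$
\mathbb E\Big[\gamma^j+\frac{z^*-\gamma}T\,j\gamma^{j-1}\Big]=0,\qquad1\le j\le T.
$$
By linearity, $\mathbb E\big[Q(\gamma)+\frac{z^*-\gamma}TQ'(\gamma)\big]=0$. This contradicts $Q(\gamma)>0$ and $Q'(\gamma)=0$. So the capacity with common randomness is positive. ∎

## V. Discussion

The robustness found in [5] does not require a constant state. Under $\mathsf H_T$ or $\mathsf B_T$, the BCC capacity region is continuous for all finite alphabets exactly when $T\ge3$. Under $\mathsf F_f$, this holds exactly when $f<\frac12$. In these cases a short preamble replaces common randomness. The second condition of Definition 2 is used only during that preamble, so it is enough that it holds on the first $\lceil n^{2/3}\rceil$ symbols.

Counting state changes does not give a criterion. The rule $\mathsf H_3$ permits a change after every third symbol and is always robust. The rule $\mathsf G_T$ permits at most three changes per $T$ symbols and is not robust, however large $T$ is. A classification of all variation rules remains open.

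Our proofs use that the state does not react to the transmitted or received symbols. They do not cover relays, feedback, or randomness shared between different senders.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] R. F. Schaefer and H. Boche, "Robust broadcasting of common and confidential messages over compound channels: Strong secrecy and decoding performance," *IEEE Trans. Inf. Forensics Security*, vol. 9, 2014.

[4] H. Boche, R. F. Schaefer, and H. V. Poor, "On the continuity of the secrecy capacity of compound and arbitrarily varying wiretap channels," arXiv:1409.4752.

[5] A. Grigorescu, H. Boche, R. F. Schaefer, and H. V. Poor, "Capacity region continuity of the compound broadcast channel with confidential messages," arXiv:1411.0294.

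[6] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacities of certain channel classes under random coding," *Ann. Math. Statist.*, vol. 31, 1960.

[7] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 44, 1978.

[8] T. Ericson, "Exponential error bounds for random codes in the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[9] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[10] M. Wiese, J. Nötzel, and H. Boche, "A channel under simultaneous jamming and eavesdropping attack—correlated random coding capacities under strong secrecy criteria," arXiv:1410.8078.

[11] J. Nötzel, M. Wiese, and H. Boche, "The arbitrarily varying wiretap channel—secret randomness, stability, and super-activation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

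[12] C. Arendt, J. Nötzel, and H. Boche, "Reliable communication over arbitrarily varying channels under block-restricted jamming," arXiv:1805.09753.

[13] B. K. Dey, S. Jaggi, M. Langberg, A. D. Sarwate, and Y. Zhang, "Sliding window adversarial channels," arXiv:2504.19773.

[14] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White, "Testing that distributions are close," in *Proc. IEEE FOCS*, 2000.

[15] M. Langberg, "Private codes or succinct random codes that are (almost) perfect," in *Proc. IEEE FOCS*, 2004.

[16] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

## Appendix

We prove Lemma 4 by modifying a sequence of codes that achieves $R$ for $\mathfrak A$. All estimates are uniform over the admissible sequences.

*1) Message sets:* Put $b_j=\lfloor\log(|\mathcal M_j|/n)\rfloor^+$. Given a new message $i\in\{1,\dots,2^{b_j}\}$, draw $\xi$ uniformly from $((i-1)2^{-b_j},\,i2^{-b_j}]$ and send the old message $\lceil\xi|\mathcal M_j|\rceil$.

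The old message is uniform. It determines $i$ unless its interval contains one of the $2^{b_j}-1$ dividing points, which happens with probability at most $1/n$. By data processing, no leakage increases. We may therefore assume that $M_j$ consists of $b_j\ge nR_j-o(n)$ uniform bits.

*2) Short seeds:* Let $N=2^{\lceil5\log n\rceil}$. In any model, the seeds can be made uniform on $N$ values by the following version of the argument in [7].

For a fixed receiver, channel sequence and value of $\Theta$, call the sum of error and leakage the loss. It lies in $[0,1+n\log q]$. Choose $\exp(O(n\log n))$ admissible sequences such that every admissible sequence is $n^{-3}$-close to one of them.

Sample $N$ independent copies of $\Theta_1$, and replace $\Theta_1$ by a uniform index into this sample. For each chosen sequence, Hoeffding's inequality shows that the average loss grows by more than $n^{-1/2}$ with probability $\exp(-\Omega(n^2))$. So one sample works for all chosen sequences and receivers. Repeat this for the other seeds.

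It remains to pass to all admissible sequences. We use the following bound from [4] (see also [5, Lemma 2]). If two laws of a pair $(U,V)$ are within $t\le\frac12$ in $\ell_1$ norm, their values of $H(V|U)$ differ by at most $2t\log|\mathcal V|+2H_2(t)$. For $n^{-3}$-close sequences, the joint laws of messages and output are within $n^{-2}$. The losses then differ by at most
$$
n^{-2}+4n^{-1}\log q+4H_2(n^{-2})=o(1).
$$
We apply this reduction to the given code.

*3) The new code:* Let $\Lambda$ be the size of a Hamming ball in $\mathcal Y^n$ of radius $n\epsilon/2+2\nu$, and put $r=\lceil\log(nN^K\Lambda)\rceil$. Since $\epsilon<1$, we have $r\le ng(\epsilon)+o(n)$.

Call $j$ active if $R'_j>0$. If $j$ is not active, the new message is trivial and the sender draws $M_j$ privately and uniformly. If $j$ is active, add to the seed of sender $k(j)$ an independent uniform permutation $\pi_j$ of $\{0,1\}^{b_j}$ and an independent uniform string $\Gamma_j$ of $r$ bits. The new message $M'_j$ has $b_j-(J+1)r$ bits, which gives rate at least $R'_j$. The sender privately draws a uniform string $U_j$ of $Jr$ bits and applies the old encoder to
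$$
M_j=\pi_j^{-1}(M'_j,\Gamma_j,U_j).
$$
The $M_j$ are independent and uniform, and they are independent of the permutations and the old seeds $\Theta$.

Fix a receiver $l$, a sequence in $\mathfrak B_{l,n}$, and an $\epsilon$-close sequence in $\mathfrak A_{l,n}$. Denote their output words by $\widetilde Y$ and $Y$, respectively. Given the inputs, couple them independently at each position so that they differ there with probability at most $\epsilon/2$. Let $F$ be the event that they differ in at most $n\epsilon/2+\nu$ positions. By Hoeffding's inequality,
$$
\beta:=\Pr(F^c)\le\exp(-2n^{1/3}).
$$
The permutations are independent of $(M,\Theta,Y,\widetilde Y)$.

*4) Reliability:* The receiver overwrites the first $\nu$ symbols of $\widetilde Y$ with a fixed letter. It runs the old decoder on all $\Lambda$ words in the ball around the result, with all $N^K$ values of $\Theta$. For each active $j\in\mathcal D_l$, this gives a list of at most $N^K\Lambda$ candidates for $M_j$. The list contains $M_j$ whenever $F$ occurs and the old decoder is correct on $Y$.

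The receiver keeps the candidates whose image under $\pi_j$ has middle part $\Gamma_j$. The list and $M_j$ are jointly independent of $\pi_j$. So some false candidate survives with probability at most $N^K\Lambda2^{-r}\le1/n$. Thus $M'_j$ is recovered with error $o(1)$, and the only parts of the seeds used are $\pi_j$ and $\Gamma_j$.

*5) Secrecy:* Let $E$ be the set of active messages in $\mathcal E_l$, which we may assume nonempty. For $j\in E$ put $S_j=(M'_j,\Gamma_j)$, the first $b_j-Jr$ bits of $\pi_j(M_j)$. With $j$ ranging over the active messages outside $E$, define
$$
O_1=\big(\Theta,Y,(\pi_j)_j\big),\qquad O_2=\big(\widetilde Y,(\Gamma_j)_j\big),\qquad O=(O_1,O_2).
$$
By the chain rule, the new leakage is at most $I(S_E;O|\pi_E)$.

Given $\pi_E$, the string $S_E$ is uniform. Also, $\pi_E$ is independent of $(M_E,O)$, and two distinct values of $M_j$ give the same $S_j$ with probability at most $2^{-(b_j-Jr)}$. Write $P(S_E|O,\pi_E)$ as the sum of $P(m|O)$ over the tuples $m$ that give the same string as $M_E$. Group these tuples by the set $A$ of coordinates in which they agree with $M_E$. Jensen's inequality for the average over $\pi_E$ then gives
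$$
I(S_E;O|\pi_E)\le\mathbb E\log\Big(1+2^{-Jr}\sum_{\emptyset\ne A\subseteq E}\frac{P(M_A|O)}{P(M_A)}\Big).
$$

Put
$$
\iota_A=\log\frac{P(M_A|O_1)}{P(M_A)},\qquad\Xi=\frac{2^{-Jr}}{P(O_2|O_1)}.
$$
We have $P(M_A|O)\le P(M_A|O_1)/P(O_2|O_1)$. Since $\log(1+t)$ is subadditive and $\log(1+uv)\le(\log u)^++\log(1+v)$, it follows that
$$
I(S_E;O|\pi_E)\le\sum_{\emptyset\ne A\subseteq E}\big(\mathbb E\,\iota_A^++\mathbb E\log(1+\Xi)\big).\tag{11}
$$

The mean of $\iota_A$ is $I_A=I(M_A;Y|\Theta)$, which is at most the old leakage. By $\ln t\le t-1$ and Pinsker's inequality, the negative part of $\iota_A$ has mean at most
$$
\frac{\log e}2\,\|P_{M_AO_1}-P_{M_A}P_{O_1}\|\le\sqrt{I_A}.
$$
Hence $\mathbb E\,\iota_A^+\le I_A+\sqrt{I_A}=o(1)$.

Given $O_1$, the variable $O_2$ takes at most $q^n2^{(J-1)r}$ values. At most $\Lambda2^{(J-1)r}$ of them are compatible with $F$. Therefore $\mathbb E\,\Xi\le q^n$ and $\mathbb E[\mathbf 1_F\Xi]\le\Lambda2^{-r}\le1/n$. Applying Jensen's inequality on $F^c$, we obtain
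$$
\mathbb E\log(1+\Xi)\le\frac{\log e}n+\beta\log\Big(1+\frac{q^n}\beta\Big)=o(1),
$$
where the second term is read as zero if $\beta=0$. By (11), the new leakage tends to zero.

Finally, apply step 2 to the new code in the model $\mathfrak B$. This shortens the seeds to $\lceil5\log n\rceil$ bits. It changes neither which outputs nor whose seeds a decoder uses, so all three properties hold. ∎
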